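\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\LP}{\textup{LP}}
\newcommand{\IP}{\textup{IP}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\init}{in}
\DeclareMathOperator{\mono}{mono}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Short proofs for TDI]{Short Proofs for Testing Total Dual Integrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short proof of O'Shea and Seb\H{o}'s
characterization of totally dual integral systems by test-sets and by
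square-free monomial ideals. A one-line identity between slacks
replaces their case analysis of the test vectors, and a sum of
coefficients replaces their use of Gr\"obner bases. We obtain the
theorem announced in their introduction, in a sharper form, and all its
algebraic reformulations. One clause of their detailed statement, on
``wheels'', is false in general; we correct it and determine exactly
when it holds.

For set packing polytopes we also reprove their second theorem, that
integrality is equivalent to the existence of a regular unimodular
refinement of the normal fan. Unimodularity is read off a triangular
matrix of slacks.
\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\Z^{d\times n}$ have rank $d$ and columns $a_1,\dots,a_n$, and
let $c\in\R^n$. We assume throughout that
$Q_c:=\{y\in\R^d: yA\le c\}$ is non-empty. For
$\tau\subseteq[n]:=\{1,\dots,n\}$, write $A_\tau$ for the corresponding
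family of columns and $e_\tau\in\{0,1\}^n$ for the incidence vector of
$\tau$. Consider the linear program
\[
\LP(b):\qquad \text{minimize }\{\,c\cdot x \,:\, Ax=b,\ x\ge0\,\}
\]
and the integer program $\IP(b)$ obtained by requiring $x\in\N^n$. The
system $yA\le c$ is \emph{totally dual integral} (\emph{TDI}) when an
integer vector solves $\LP(b)$ for every $b\in\cone(A)\cap\Z^d$. A
family of integer vectors is a \emph{Hilbert basis} when every integer
point of its cone is a non-negative integer combination of its members.
So if the system is TDI, then $A$ is a Hilbert basis.

The \emph{slack} of $y\in Q_c$ at $i$ is $c_i-y\cdot a_i$, and the
\emph{cell} of $y$ is the set of indices at which its slack is zero.
The cells form the \emph{regular subdivision} $\Delta_c$, which
describes the normal fan of $Q_c$; the maximal cells are those of the
vertices. Complementary slackness says, for $x\ge 0$, that
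\begin{equation}\label{eq:cs}
x \text{ is optimal for } \LP(Ax)
\iff \supp(x) \text{ is contained in a cell.}
\end{equation}
For $b\in\cone(A)\cap\Z^d$ the minimum of $\LP(b)$ is attained at a
basic, hence rational, solution. A feasible $\IP(b)$ attains its
minimum too: replacing $c$ by $c-yA\ge0$, with $y\in Q_c$, shifts the
objective by a constant and leaves only finitely many objective values
below any bound.

Call $u\in\N^n$ \emph{improvable} if it is not optimal for $\IP(Au)$. A
\emph{test-set} is a finite set of vectors $t\in\Z^n$ with $At=0$ and
$c\cdot t>0$, such that every improvable $u$ satisfies $u-t\ge0$ for
one of them. The main result of O'Shea and Seb\H{o}
\cite[Theorem 2.5]{os} is a list of properties equivalent to total dual
integrality. (All references to \cite{os} are to the arXiv version.) We
prove the equivalences in Section~\ref{sec:TDI}. In the form announced
in the introduction of \cite{os}, the result is as follows.

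\medskip
\noindent{\bf Theorem~\ref{thm:main}} (short form). {\em Let $A$ be a
Hilbert basis. Then $yA\le c$ is TDI exactly when it has a test-set in
which the positive part of each vector is the incidence vector of a
linearly independent or minimally dependent set of columns.}
\medskip

The detailed statement in \cite{os} asserts in addition that the
dependent sets can be taken to be \emph{wheels}, whose columns sum to
zero. This clause is false as it stands (Example~\ref{ex:wheel}). We
prove instead that the dependent sets are positive circuits, and we
recover the wheel clause in every case in which it is true
(Proposition~\ref{prop:wheel}). Nothing else in the theorem is changed.

Our proof compares with earlier work as follows.

\begin{itemize}
\item[--] The proof in \cite{os} has two long parts. One identifies the
monomials of a toric initial ideal, a result of Saito, Sturmfels and
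Takayama \cite[Lemma 4.4.7]{sst}, by a tie-breaking term order, reduced
Gr\"obner bases and induction on polynomial division. The other
determines the supports of the test vectors by a case analysis.
Lemmas~\ref{lem:mono} and~\ref{lem:slack} replace these parts by a few
lines of linear algebra each. We keep the short steps of \cite{os}: the
classical implication (i)$\Rightarrow$(ii) (see \cite{gp},
\cite[Theorem 22.5]{schrijver}), the form $e_\tau-\beta$ of the test
vectors, and the clearing of denominators.
\item[--] Ho\c{s}ten and Sturmfels \cite{hs} obtain the square-free
criterion, for rational $c$, from their formula for the integer
programming gap, which rests on irreducible decompositions and standard
pairs. The generic case is due to Sturmfels
\cite[Corollary 8.9]{stu}. Neither result is used here.
\item[--] We index the test vectors by the \emph{minimal} sets that lie
in no cell. For fans these are Batyrev's primitive collections
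\cite{bat}, and the test vectors correspond to his primitive relations.
Cox and von Renesse \cite[Proposition 3.6]{cr} show by induction that
the proper subsets of such a collection are linearly independent.
Lemma~\ref{lem:slack} gives this at once for $\Delta_c$, together with
the coefficients of the dependency. It parallels the known description
of minimally infeasible systems of inequalities \cite{gr}.
\end{itemize}

Section~\ref{sec:packing} treats the other theorem of O'Shea and
Seb\H{o} \cite[Theorem 3.1]{os}.

\medskip
\noindent{\bf Theorem~\ref{thm:packing}} (short form). {\em A set
packing polytope is integral exactly when its normal fan is refined by
a regular unimodular triangulation.}
\medskip

The proof in \cite{os}, which builds on Fulkerson \cite{ful} and
Seb\H{o} \cite{sebo}, shows first that the largest value of a variable
in an optimal solution is an integer, then constructs lexicographic
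optima greedily, and finally deduces unimodularity by contradiction. We
use the same kind of perturbation but compute the determinants
directly. Section~\ref{sec:computation} records the finite test for the
TDI property that comes out of Section~\ref{sec:TDI}. Only basic linear
programming is assumed in the proofs.

\section{TDI Systems}\label{sec:TDI}

We begin with the algebraic notions. Fix a field $K$ and write
$X^u=X_1^{u_1}\cdots X_n^{u_n}$ for the monomials of
$K[X_1,\dots,X_n]$. The \emph{cost} of $X^u$ is $c\cdot u$, and $X^u$
is \emph{square-free} if $u\in\{0,1\}^n$. The \emph{toric ideal} $I_A$
is the linear span of the binomials $X^u-X^v$ with $Au=Av$. For
$f\ne0$, the \emph{initial form} $\init_c(f)$ is the sum of the terms
of $f$ of largest cost. The initial forms of the non-zero elements of
$I_A$ generate the ideal $\init_c(I_A)$. They even span it linearly,
because $X^w\init_c(f)=\init_c(X^wf)$. The monomials lying in
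$\init_c(I_A)$ generate an ideal denoted by $\mono(\init_c(I_A))$.

Let $M:=\langle X^u : u \text{ is improvable}\rangle$. If $u$ is
improvable then so is $u+w$ for all $w\in\N^n$, so $X^u\in M$ only when
$u$ is improvable.

\begin{lemma}[{\cite[Lemma 4.4.7]{sst}}]\label{lem:mono}
$\mono(\init_c(I_A))=M$.
\end{lemma}

\begin{proof}
If $Av=Au$ and $c\cdot v<c\cdot u$, then
$X^u=\init_c(X^u-X^v)\in\init_c(I_A)$.

Suppose that $u$ is not improvable, and let $F:=\{v\in\N^n:Av=Au\}$.
For a polynomial $g$, let $\varphi(g)$ be the sum of its coefficients
at the $X^v$ with $v\in F$ and $c\cdot v=c\cdot u$. Let $0\ne f\in I_A$.
If the largest cost in $f$ is not $c\cdot u$, then clearly
$\varphi(\init_c(f))=0$. If it is $c\cdot u$, then by the optimality of
$u$ all terms of $f$ with exponent in $F$ have this cost. So
$\varphi(\init_c(f))$ is the sum of the coefficients of $f$ over all of
$F$, which is zero because it is zero for each binomial spanning $I_A$.
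Thus $\varphi$ vanishes on $\init_c(I_A)$, whereas $\varphi(X^u)=1$.
\end{proof}

A set $\tau\subseteq[n]$ is \emph{primitive} if it is contained in no
cell and is minimal with this property. A family of vectors is a
\emph{positive circuit} if its linear dependencies are exactly the
multiples of one dependency with all coefficients positive. Such a
family is minimally dependent.

\begin{lemma}\label{lem:slack}
If $\tau$ is primitive, then $A_\tau$ is linearly independent or a
positive circuit.
\end{lemma}

\begin{proof}
For $i\in\tau$ choose $y_i\in Q_c$ whose cell contains
$\tau\setminus\{i\}$. Its slack $s_i$ at $i$ is positive, as $\tau$
lies in no cell. If $A\lambda=0$ and $\supp(\lambda)\subseteq\tau$,
then
\begin{equation}\label{eq:slack}
c\cdot\lambda=(c-y_iA)\cdot\lambda=s_i\lambda_i
\qquad\text{for all } i\in\tau .
\end{equation}
So every dependency of $A_\tau$ is a multiple of $(1/s_i)_{i\in\tau}$.
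\end{proof}

Write $t=t^+-t^-$ for the decomposition of a vector into its positive
and negative parts. In \cite{os}, a set $\tau$ is called a \emph{wheel}
if $Ae_\tau=0$, $c\cdot e_\tau>0$, and every proper subset of $\tau$
lies in a cell. Item (iii) of \cite[Theorem 2.5]{os} is the following
property.
\begin{itemize}
\item[(W)] There is a test-set in which every $t$ has $t^+=e_\tau$ for
some $\tau$, where either $A_\tau$ is linearly independent and
$\supp(t^-)$ lies in a cell, or $\tau$ is a wheel and $t^-=0$.
\end{itemize}

\begin{example}\label{ex:wheel}
A TDI system need not satisfy (W). Take $A=(1,-1,-2)$ and $c=(1,0,0)$,
so that $Q_c=[0,1]$. According to the sign of $b$, either $(b,0,0)$ or
$(0,-b,0)$ solves $\LP(b)$, so the system is TDI. The only solution of
$\IP(-1)$ cheaper than $u=(1,0,1)$ is $(0,1,0)$. Hence every test-set
contains $(1,-1,1)$. But $a_1,a_3$ are dependent and $a_1+a_3\neq0$.

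The step that fails in \cite{os} is Case~1 of the Claim, where a
solution is declared optimal because all basic solutions within its
support are optimal. This overlooks rays: here
$u=(0,0,\frac12)+(1,0,\frac12)$ is an optimal basic solution plus a ray
of positive cost.
\end{example}

\begin{theorem}\label{thm:main}
For a Hilbert basis $A\in\Z^{d\times n}$ and $c\in\R^n$ with
$Q_c\ne\emptyset$, the following are equivalent.
\begin{enumerate}
\item[(i)] $yA\le c$ is TDI.
\item[(ii)] $A_\sigma$ is a Hilbert basis for each $\sigma\in\Delta_c$.
\item[(iii)] There is a test-set in which every $t$ has $t^+=e_\tau$
for some $\tau$, where $A_\tau$ is linearly independent or a positive
circuit, $\supp(t^-)$ lies in a cell, and $t^-=0$ if $\tau$ is a wheel.
\item[(iii$'$)] There is a test-set in which every $t^+$ is a $0$--$1$
vector.
\item[(iv)] $M$ is generated by square-free monomials.
\item[(v)] $\mono(\init_c(I_A))$ is generated by square-free monomials.
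\end{enumerate}
\end{theorem}

The condition in the short form of the theorem lies between (iii) and
(iii$'$), so it is equivalent to them as well.

\begin{proof}
{\bf (i) $\Rightarrow$ (ii):} Let $\sigma$ be the cell of $y$, and let
$b\in\cone(A_\sigma)\cap\Z^d$. Then $y$ is optimal for the dual of
$\LP(b)$, so every optimal solution of $\LP(b)$ is supported in
$\sigma$. By (i), one of them is integral.

\smallskip\noindent
{\bf (ii) $\Rightarrow$ (iii):} Let $\tau$ be primitive. An optimal
solution of $\LP(Ae_\tau)$ is supported in a maximal cell $\sigma$, so
by (ii) we have $Ae_\tau=A\beta_\tau$ for some $\beta_\tau\in\N^n$
supported in $\sigma$. Take $\beta_\tau=0$ if $Ae_\tau=0$. Put
\[
\mathcal T:=\{\,e_\tau-\beta_\tau \,:\, \tau\text{ is primitive}\,\}.
\]
By \eqref{eq:cs}, $\beta_\tau$ is optimal for $\LP(Ae_\tau)$ and
$e_\tau$ is not, so $c\cdot(e_\tau-\beta_\tau)>0$. Again by
\eqref{eq:cs}, the support of an improvable $u$ lies in no cell. It
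therefore contains a primitive $\tau$, and then $u\ge e_\tau$. So
$\mathcal T$ is a test-set.

No $i\in\tau$ lies in $\supp(\beta_\tau)$, since otherwise
$\beta_\tau-e_{\{i\}}$ would improve $e_{\tau\setminus\{i\}}$, contrary
to \eqref{eq:cs} (the same observation is \cite[Lemma 1.8]{cr}). Hence
$e_\tau$ and $\beta_\tau$ are the positive and negative parts of
$e_\tau-\beta_\tau$, and Lemma~\ref{lem:slack} completes (iii).

\smallskip\noindent
{\bf (iii) $\Rightarrow$ (iii$'$) $\Rightarrow$ (iv):} The first
implication is trivial. For any test-set, each $t^+$ is improved by
$t^-$, and each improvable $u$ satisfies $u\ge t^+$ for some $t$. So
the monomials $X^{t^+}$ generate $M$.

\smallskip\noindent
{\bf (iv) $\Rightarrow$ (i):} Let $b\in\cone(A)\cap\Z^d$. As $A$ is a
Hilbert basis, $\IP(b)$ has an optimal solution $u$. If $\LP(b)$ had a
cheaper solution, it would have a cheaper rational one, so $Du$ would
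be improvable for some integer $D\ge1$. A square-free generator of $M$
would then divide $X^{Du}$, and hence $X^u$, making $u$ improvable. So
$u$ solves $\LP(b)$.

\smallskip\noindent
{\bf (iv) $\Leftrightarrow$ (v):} This is Lemma~\ref{lem:mono}.
\end{proof}

Property (W) implies (iii$'$), so for a Hilbert basis it remains
sufficient for total dual integrality. We can now say exactly when it
is necessary.

\begin{proposition}\label{prop:wheel}
A TDI system satisfies \textup{(W)} if and only if $Ae_\tau=0$ for
every primitive $\tau$ with $A_\tau$ dependent. This holds whenever
$\cone(A)$ is pointed, and whenever every feasible $\LP(b)$ has a
unique optimal solution (the generic case).
\end{proposition}

\begin{proof}
A primitive $\tau$ with $Ae_\tau=0$ is a wheel, because
\eqref{eq:slack} gives $c\cdot e_\tau>0$. So under the stated
condition $\mathcal T$ witnesses (W). Conversely, let $\tau$ be
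primitive. As $\beta_\tau$ improves $e_\tau$, every test-set contains a
vector $t$ with $t^+\le e_\tau$. Since $t^+$ is improvable, its support
lies in no cell, so $t^+=e_\tau$. If $A_\tau$ is dependent, (W)
therefore forces $Ae_\tau=0$.

In a pointed cone, a positive circuit can only be a single zero column.
In the generic case, scale the positive dependency $\lambda$ of
$A_\tau$ to have largest entry $1$. Then $e_\tau-\lambda\ge0$ is
supported on a proper subset of $\tau$, so it solves $\LP(Ae_\tau)$ and
equals $\beta_\tau$. But $\beta_\tau$ vanishes on $\tau$, so
$e_\tau=\lambda$.
\end{proof}

\section{Set Packing}\label{sec:packing}

In this section $A=[\,B\mid -I_d\,]$, where $B$ is a $0$--$1$ matrix,
and $c$ is $1$ on the columns of $B$ and $0$ on the others. Thus
$Q_c=\{y\ge0: yB\le\mathbf 1\}$ is a \emph{set packing polytope}; we
also allow it to be unbounded. A \emph{basis} is a $d$-set
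$U\subseteq[n]$ with $\det A_U\ne0$. A regular subdivision
$\Delta_{c'}$ is a \emph{triangulation} if its maximal cells are bases,
and is \emph{unimodular} if moreover their determinants are $\pm1$. It
\emph{refines} $\Delta_c$ if each of its cells lies in a cell of
$\Delta_c$.

Fix $0<\varepsilon\le 1/(d!+1)$. We use the lexicographic perturbation
of Charnes \cite{charnes} together with its truncations:
\[
c^k:=c-(\varepsilon,\varepsilon^2,\dots,\varepsilon^k,0,\dots,0)
\quad(0\le k\le n),\qquad c':=c^n .
\]
The polyhedron $Q_{c'}$ is non-empty, as it contains
$(\varepsilon,\dots,\varepsilon)$.

\begin{theorem}\label{thm:packing}
$\Delta_{c'}$ is a triangulation refining $\Delta_c$. It is unimodular
if and only if all vertices of $Q_c$ are integral.
\end{theorem}

That slacks equal to $0$ or $1$ force unimodularity is familiar from
triangulations of compressed polytopes, see Ohsugi and Hibi \cite{oh}
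and Sullivant \cite[Theorem 2.4]{sul}. We apply this idea to the normal
fan. Integer points of small slack are also used by Guenin and
Tun\c{c}el \cite[\S3]{gt} to study variants of total dual integrality.

For a basis $U$, let $y^k$ denote the solution of $yA_U=c^k_U$.

\begin{lemma}\label{lem:trunc}
If $y^n\in Q_{c'}$, then its cell in $\Delta_{c'}$ is $U$, and
$y^k\in Q_c$ for all $k$.
\end{lemma}

\begin{proof}
Let $j\notin U$ and $D:=|\det A_U|$. Regard
$p:=D\,(c'_j-c'_UA_U^{-1}a_j)$, which is $D$ times the slack of $y^n$
at $j$, as a polynomial in $\varepsilon$. By Cramer's rule its
coefficients are integers, those of positive degree being at most $d!$
in absolute value. The coefficient of $\varepsilon^j$ is $-D\ne0$.
Since $d!\,(\varepsilon+\dots+\varepsilon^n)<1$, the values of $p$ and
of all its non-zero truncations have the sign of its lowest non-zero
coefficient. As $p\ge0$, this sign is positive. So $p>0$, and the
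truncation to degree at most $k$, namely $D(c^k_j-y^k\cdot a_j)$, is
non-negative. Hence $y^kA\le c^k\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
A maximal cell of $\Delta_{c'}$ contains a basis $U$. By
Lemma~\ref{lem:trunc} it equals $U$, and it lies in the cell of the
vertex $y^0$ of $Q_c$. This proves the first assertion.

Suppose that $\Delta_{c'}$ is unimodular. Given a vertex $z$ of $Q_c$,
choose $b\in\cone(A)$ so that $z$ is the only maximizer of $y\cdot b$
over $Q_c$. By \eqref{eq:cs} for $c'$, we have $b\in\cone(A_U)$ for a
maximal cell $U$ of $\Delta_{c'}$. Then $y^0$ is a maximizer, so
$z=y^0=c_UA_U^{-1}$ is integral.

Suppose conversely that the vertices of $Q_c$ are integral, and let $U$
be a maximal cell of $\Delta_{c'}$. For $k\in U$, the point
$y^k\in Q_c$ has slack $\varepsilon^k>0$ at $k$, and slack $0$ at every
$i\in U$ with $i>k$. It is a convex combination of integer points of
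$Q_c$, so one of these, say $z_k$, also has positive slack at $k$ and
slack $0$ at those $i$. We may take $z_k\in\{0,1\}^d$: a coordinate
exceeding $1$ corresponds to a zero row of $B$, and lowering it to $1$
does not change the cell. All slacks of $z_k$ are then $0$ or $1$, so
for $i,k\in U$,
\[
(y^0-z_k)\cdot a_i\;=\;c_i-z_k\cdot a_i\;=\;
\begin{cases}1&\text{if } i=k,\\ 0&\text{if } i>k.\end{cases}
\]
Let $Z$ be the integer matrix with rows $y^0-z_k$, $k\in U$. Then
$ZA_U$ is triangular with unit diagonal, so $\det A_U=\pm1$.
\end{proof}

\begin{remark}
If $Q_c$ is integral, the theorem and \eqref{eq:cs} give Fulkerson's
result \cite{ful} that the system is TDI. Moreover, the points $y_i$ in
Lemma~\ref{lem:slack} can be chosen in $\{0,1\}^d$, just as the $z_k$
were. Then all $s_i$ equal $1$, and (W) holds by \eqref{eq:slack} and
Proposition~\ref{prop:wheel}. So the wheel clause is correct for the
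set packing systems to which \cite{os} applies it.
\end{remark}

\section{Computation}\label{sec:computation}

We return to general $A$ and $c$. The construction of $\mathcal T$
shows which right-hand sides have to be examined in a test for total
dual integrality.

\begin{corollary}\label{cor:test}
Let $A$ be a Hilbert basis. Then $yA\le c$ is TDI if and only if
$\LP(Ae_\tau)$ has an integral optimal solution for every primitive
$\tau$. Every primitive set has at most $d+1$ elements.
\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, (ii) was used in the proof of
Theorem~\ref{thm:main} only to supply the integral optima $\beta_\tau$,
so (iii) holds. The bound follows from Lemma~\ref{lem:slack}.
\end{proof}

This is close to the criterion of Applegate, Cook and McCormick
\cite{acm}. In the form quoted in \cite[\S1]{os}, that criterion
examines only sums of linearly independent columns. For pointed
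$\cone(A)$ this form follows from Corollary~\ref{cor:test} and
Lemma~\ref{lem:slack}. In general the positive circuits must be
examined too. For instance, $A=(2,-3)$ is a Hilbert basis, and with
$c=(1,1)$ both $\LP(2)$ and $\LP(-3)$ are solved by unit vectors. Yet
the system is not TDI: the primitive set $\{1,2\}$ leads to $\LP(-1)$,
whose only optimal solution is $(0,\frac13)$.

\end{document}
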